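# Provable Limits of Selective Auto-labeling under Optional Stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal Labeling (Huang et al., 2025) uses $n$ human labels to select a subset of $m$ auto-generated labels. It keeps the false labeling rate (FLR) below $\alpha$ and asymptotically attains the power of the best threshold. Both guarantees take $n$ to be fixed, although a user who finds the selection too small can buy more labels. We prove that no method retains both guarantees for such a user.

Assume i.i.d. data, a fixed score and $\alpha\le1/5$. Let $\bar r_n$ be the worst-case power loss over a class of smooth distributions, plus $2/\sqrt m$. If the FLR is controlled when the user may stop after one look at the size of the selection, then
$$\bar r_N\ge \frac cn\,e^{-Cn\bar r_n^2}\quad\text{for all }N\ge n,\qquad\text{whenever }\bar r_n\le\alpha/32 .$$
We match this bound with **Nested Conformal Labeling**, which is valid under every stopping rule and never retracts a label. Up to constants and an additive $m^{-1/2}$, the optimal learning curves form a family indexed by a budget $L$. The loss is $\min\{1,\sqrt{\log(eL/n)/n}\}$ for $n<L$, and it stays at $1/L$ for all $n\ge L$.

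## 1 Introduction

Selective auto-labeling accepts the model-generated labels that appear reliable and passes the rest to human annotators. Huang et al. (2025) support this practice with two theorems about their method, Conformal Labeling. It controls the FLR for every distribution and every fixed calibration size (their Theorem 3.1). Its power converges to that of the best valid threshold as $n,m\to\infty$ (their Theorem 3.3).

In this application, the user buys the calibration labels and decides when to stop. Huang et al. themselves run an experiment that adds labels until a target number of errors is found. They also point out that a small error-free calibration set can lead their method to accept everything, which is a natural moment to stop. We therefore ask whether their two theorems can be extended to a data-dependent calibration size, by their method or by any other.

In this work, we show that they cannot, and we determine what is attainable instead. The obstacle is that the FLR is an expectation. A method that is powerful after $n$ labels sometimes accepts too much, and a user who stops on large selections keeps exactly those outcomes. At any later size, the method must then either hold its average error proportion below $\alpha$ or let that proportion keep fluctuating. Both options cost power, and further labels do not remove the cost.

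Our contributions are the following. They assume i.i.d. data, a fixed score and $\alpha\le1/5$. Statements about power loss are worst-case over a smooth class and include an additive term of order $m^{-1/2}$.

- **A lower bound for all methods.** A small loss at one calibration size puts a floor under the loss at every later size (Theorem 3.4). For large $n$, a loss of $O(n^{-1/2})$ at size $n$ forces a loss of $\Omega(1/n)$ from then on. Asymptotic optimality is impossible even over two distributions (Corollary 3.6).
- **A matching method.** Nested Conformal Labeling controls the expected *maximum* error proportion over all calibration sizes, for every distribution (Theorem 3.1). It matches the lower bound at all sizes simultaneously, up to constants (Theorem 3.7).
- **Safe and unsafe rules for the original method.** Stopping when no error has been seen can raise the FLR from $10\%$ to $11.3\%$ (Proposition 2.1). Stopping once enough errors have been seen is always valid (Proposition 3.9).

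## 2 Preliminaries

**Selective auto-labeling with a growing calibration set.** An instance has an uncertainty score $S\in\mathbb R$ and an indicator $Z$, equal to $1$ if its auto-generated label is wrong. The calibration stream $(S_i,Z_i)_{i\ge1}$ and the test set $(S'_j,Z'_j)_{j\le m}$ are i.i.d. from a distribution $P$.

A *procedure* is a sequence of sets $\mathcal R_n\subseteq\{1,\dots,m\}$. The set $\mathcal R_n$ may depend on the test scores, the first $n$ calibration pairs, and auxiliary randomness independent of the data. It need not be a threshold set. Define
$$
\mathrm{FLP}(\mathcal R)=\frac{\sum_{j\in\mathcal R}Z'_j}{|\mathcal R|\vee1},\qquad
\mathrm{TP}(\mathcal R)=\frac{\sum_{j\in\mathcal R}(1-Z'_j)}{\big(\sum_{j\le m}(1-Z'_j)\big)\vee1}.
$$
Their expectations are the FLR and the power.

**Two notions of validity.** A *size rule* fixes $n\le N$ and $t\ge0$. It stops at $\tau=n$ if $|\mathcal R_n|\ge tm$, and at $\tau=N$ otherwise. Fixed sizes are the case $t=0$. We call a procedure

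- *stopping-valid* if $\mathbb E\,\mathrm{FLP}(\mathcal R_\tau)\le\alpha$ for every $P$ and every size rule;
- *uniformly valid* if $\mathbb E\sup_n\mathrm{FLP}(\mathcal R_n)\le\alpha$ for every $P$.

Uniform validity gives FLR control at every random time. Our lower bound assumes only the first notion, and our method achieves the second.

**Power loss.** Throughout, fix $\alpha\in(0,1/5]$, $\gamma\in(0,1/4]$ and $\kappa\in(0,3\alpha\gamma/4]$. Write
$$F(s)=P(S\le s,Z=1),\qquad H(s)=P(S\le s,Z=0),\qquad \pi_0=P(Z=1).$$
Let $\mathcal P$ be the class of distributions with $S\sim\mathrm{Uniform}[0,1]$ that satisfy two conditions.

1. The function $\eta(s)=P(Z=1\mid S=s)$ is $\kappa^{-1}$-Lipschitz, and $\pi_0\le1-\kappa$.
2. For some $t^*\in[2\gamma,1-\kappa]$, the function $\Psi(s)=F(s)-\alpha s$ satisfies
$$\Psi(s)(s-t^*)\ge\kappa(s-t^*)^2\qquad\text{for all }s\in[\gamma/2,1].\tag{1}$$

Uniformity is only a normalization for methods that use the ranks of a continuous score. Condition (1) says that the error proportion $F(s)/s$ crosses $\alpha$ at $t^*$ with positive slope. The best valid threshold is then $t^*$, and its power $H(t^*)/H(1)$ is the limit in Theorem 3.3 of Huang et al. We set
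$$
r_n(P)=\Big(\frac{H(t^*)}{H(1)}-\mathbb E\,\mathrm{TP}(\mathcal R_n)\Big)_+,\qquad
\bar r_n=\sup_{P\in\mathcal P}r_n(P)+\frac2{\sqrt m}.
$$

Our lower bounds use only the distributions $P_\theta$ with $\eta(s)=\theta s$ and $\theta\in[3\alpha,4\alpha]$. For these, $t^*=2\alpha/\theta\in[1/2,2/3]$ and $\Psi(s)=\theta s(s-t^*)/2$, so $P_\theta\in\mathcal P$.

**Limitations of fixed-size calibration.** Let $K_n(s)=\sum_{i\le n}Z_i\mathbf 1\{S_i\le s\}$, $K_n=K_n(\infty)$ and $\hat F_n(s)=K_n(s)/n$. Conformal Labeling computes
$$
\hat p_j=\frac{\sum_{i\le n}Z_i\mathbf 1\{S_i<S'_j\}+U_j\big(1+\sum_{i\le n}Z_i\mathbf 1\{S_i=S'_j\}\big)}{K_n+1}
$$
with independent uniform variables $U_j$. It then runs the Benjamini–Hochberg (BH) procedure at level $\alpha(n+1)/(K_n+1)$. One interim look is enough to invalidate it.

**Proposition 2.1 (Failure with two looks).** *Let $1/\alpha$ be an integer, $n=1/\alpha-1$ and $P=P_{4\alpha}$. Stop at $n$ if $K_n=0$, and at $N$ otherwise. As $N,m\to\infty$, the FLR of Conformal Labeling tends to $\alpha+\alpha(1-2\alpha)^n$.*

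At $\alpha=0.1$ the limit is about $0.113$. The proof is in Appendix A.1.

## 3 Method

### 3.1 Nested Conformal Labeling

The method takes a budget $L\ge1$. Before $L$ it selects with a safety margin. At $L$ it applies a conformal rule at a random level, chosen so that the final selection contains all earlier ones.

**Step-down thresholds.** Let $\hat G$ be the empirical distribution function of the test scores, and let $\mathcal T=\{S'_j:\hat G(S'_j)\ge\gamma\}$. Given a condition on thresholds, its *step-down threshold* is the largest $s\in\mathcal T$ such that the condition holds at every $u\in\mathcal T$ with $u\le s$. It is $-\infty$ if there is no such $s$.

**A correction computed from the order of arrival.** Let $\mathcal D=\{1,2,4,\dots\}\cap[1,L)$ and $v_d=\sqrt{\log(L/d)/d}$. Rank the first $L$ calibration points lexicographically by $(1-Z_i,S_i,\xi_i)$, where the $\xi_i$ are independent uniform tie-breakers. Thus errors come first, in order of score. Define
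$$
W=\max_{d\in\mathcal D}\ \max_{0\le k\le L}\Big(\frac kL-\frac{\#\{i\le d:\mathrm{rank}_i\le k\}}d-v_d\Big)_+ ,
$$
with $W=0$ if $L=1$. This measures how far an early prefix understated the errors, beyond its margin. The rank vector is a uniform permutation, so $\mu=\mathbb EW$ depends only on $L$.

> **Algorithm 1: Nested Conformal Labeling**
>
> 1. Set $a_0=\alpha-(\mu+m^{-1/2})/\gamma$. If $a_0\le0$, always return $\varnothing$.
> 2. For $d\in\mathcal D$, let $T_d$ be the step-down threshold for
> $$\hat F_d(u)+v_d+1/L\le a_0\hat G(u).\tag{2}$$
> For $n<L$, return $\mathcal R_n=\{j:S'_j\le\max_{d\in\mathcal D,\,d\le n}T_d\}$.
> 3. Set $a=a_0+W/\gamma$, and let $T_L$ be the step-down threshold for
> $$\frac{K_L(u)+1}{L+1}\le a\,\hat G(u).\tag{3}$$
> For $n\ge L$, return $\mathcal R_n=\{j:S'_j\le T_L\}$.

Condition (3) is the inequality that Conformal Labeling checks, with $U_j=1$ and with $a$ in place of $\alpha$.

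### 3.2 Theoretical Analysis

We begin with validity, which is proved in Appendix A.2.

**Theorem 3.1 (Uniform FLR control).** *For every distribution $P$ and all $L,m\ge1$, Algorithm 1 satisfies $\mathcal R_1\subseteq\mathcal R_2\subseteq\cdots$ and $\mathbb E\sup_n\mathrm{FLP}(\mathcal R_n)\le\alpha$.*

To describe the power, define
$$
\rho_L(n)=\begin{cases}\min\big\{1,\sqrt{\log(eL/n)/n}\,\big\},&n<L,\\[2pt] 1/L,&n\ge L.\end{cases}
$$
From now on, $c$ and $C$ denote positive constants that depend only on $(\alpha,\gamma,\kappa)$. The next result is proved in Appendix A.3.

**Theorem 3.2 (Power).** *For all $n,L,m\ge1$, Algorithm 1 satisfies $\bar r_n\le C\big(\rho_L(n)+m^{-1/2}\big)$.*

*Remark 3.3.* The correction $W$ has root mean square $O(L^{-1/2})$, yet it costs only $O(1/L)$ in final power. It enters the level as $W-\mu$, which has mean zero and is independent of the unordered calibration set. Only its variance contributes to the loss.

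### 3.3 Limits of any procedure

Algorithm 1 ignores every label after the $L$-th. Our main result shows that every stopping-valid procedure has such a plateau. The proof is in Appendix A.4.

**Theorem 3.4 (Early power limits later power).** *For every stopping-valid procedure, every $m$ and all $n\le N$, if $\bar r_n\le\alpha/32$, then*
$$
\bar r_N\ \ge\ \frac{\alpha^2}{30000\,n}\exp\Big(-\frac{512\,n\,\bar r_n^{\,2}}{\alpha}\Big).
$$

*Remark 3.5.* The right side does not depend on $N$. Suppose that $\bar r_n\le A/\sqrt n$ for a constant $A$ and some large $n$. Then $\bar r_N$ remains at least of order $1/n$, however many labels are bought. For $m\ge n^2$, Theorem 3.2 with $L=n$ reaches that order using the first $n$ labels alone.

The next two consequences are proved in Appendix A.5.

**Corollary 3.6 (No asymptotic optimality).** *Take any stopping-valid procedures, one for each $m$. There is at most one $\theta\in[3\alpha,4\alpha]$ for which $r_n(P_\theta)\to0$ as $\min(n,m)\to\infty$.*

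**Theorem 3.7 (Optimal learning curves).** *The following hold for every $m$.*

1. *For every stopping-valid procedure, there is an integer $L\ge1$ such that $\bar r_n\ge c\big(\rho_L(n)+m^{-1/2}\big)$ for all $n$.*
2. *For every $L\ge1$, there is a uniformly valid procedure with nested selections such that $\bar r_n\le C\big(\rho_L(n)+m^{-1/2}\big)$ for all $n$.*

*Remark 3.8.* At this resolution, protection against size rules already costs as much as protection against all random times with irrevocable selections. The only remaining design choice is $L$. Corollary 3.6 concerns the unrestricted limit in $(n,m)$. If $L$ grows with $m$, the loss of Algorithm 1 does vanish along sequences with $\log L=o(n)$.

### 3.4 Choice of stopping rule

Size rules stop on good news. A user who commits to stopping only on bad news can keep the original method. The proof is in Appendix A.6.

**Proposition 3.9 (Error-triggered stopping).** *Let $\tau\ge1$ be almost surely finite. Suppose that, for each $n$, $\mathbf 1\{\tau\le n\}$ is a coordinatewise nondecreasing function of $(Z_1,\dots,Z_n)$. Then Conformal Labeling satisfies $\mathbb E\,\mathrm{FLP}(\mathcal R_\tau)\le\alpha$.*

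This covers labeling an i.i.d. stream until a prescribed number of errors appears, the rule that Huang et al. examine empirically.

## 4 Related work

**Conformal selection.** Applying BH (Benjamini and Hochberg, 1995) to conformal $p$-values is studied by Mary and Roquain (2022), Bates et al. (2023) and Jin and Candès (2023). Mary and Roquain also prove lower bounds on the calibration size needed to approach oracle power. Gazin (2024) derives the limiting law of the error proportion, and Song et al. (2026) bound it simultaneously over thresholds with high probability. In all of these results the calibration size is fixed.

**Anytime-valid calibration.** Xu et al. (2024) and Hultberg et al. (2026) control a risk at all calibration sizes *with high probability*. In that setting the risk can converge to its target. Hultberg et al. show that $\sqrt{\log\log n/n}$ is the optimal order for deterministic corrections to the empirical risk. Our results show that control in expectation behaves differently, and our lower bound covers all procedures.

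The closest formulation is that of Scharfstein and Kuchibhotla (2026). They require the expected infimum of the coverage of prediction sets to be at least $1-\alpha$, which is the analogue of uniform validity. They also report thresholds converging to the population quantile. For continuous scores these two properties appear incompatible. Convergence makes the infimum at most $1-\alpha$, and an order-statistic threshold makes it smaller with positive probability. That short argument uses the infimum over all sizes, whereas Theorem 3.4 uses two looks and is quantitative. Liu (2026) proves a different trade-off between early and terminal regret, under hard coverage constraints in online prediction.

**Sources of the techniques.** The gain from optionally stopping an average goes back to Chow and Robbins (1965). Shin et al. (2019) relate monotone stopping to the sign of the bias of a sample mean, and Proposition 3.9 is in that spirit. The $\chi^2$ change of measure in Appendix A.4 is of the kind used by Brown and Low (1996). Step-down scanning is a form of fixed-sequence testing (Angelopoulos et al., 2021). The second half of the proof of Lemma A.2 is the standard exchangeability argument for conformal BH (Jin and Candès, 2023; Marandon et al., 2024).

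## 5 Conclusion

Finite-sample FLR control and asymptotically optimal power cannot both be extended to optional stopping. On a smooth class with $\alpha\le1/5$, the best worst-case learning curves are the curves $\rho_L$, up to constants and an additive $m^{-1/2}$. A nested variant of Conformal Labeling attains each of them.

**Limitations.** Because of the additive term, the level $1/L$ of the plateau is resolved only when $m$ is at least of order $L^2$. The constants are not optimized, and we ran no experiments. Algorithm 1 selects either nothing or at least a fraction $\gamma$ of the test set, and its power guarantee is limited to $\mathcal P$. We do not treat retraining of the score or active choice of calibration points.

## A Proofs

Write $\varepsilon=m^{-1/2}$, and let $\|\cdot\|$ be the supremum norm. Let $\hat V$ and $\hat H$ be the empirical versions of $F$ and $H$ on the test set. When $S$ is uniform, put $\Delta=\sup_{s\in[0,1]}|\hat G(s)-s|$.

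Let $D_k$ be the uniform distance between a distribution function and its empirical version from $k$ i.i.d. draws. Massart (1990) proved that $\mathbb P(D_k>x)\le2e^{-2kx^2}$ for all $x>0$. Hence, for $v\ge0$,
$$
\mathbb E(D_k-v)_+^2\le 2e^{-2kv^2}\int_0^\infty 2xe^{-2kx^2}dx=\frac{e^{-2kv^2}}k.\tag{4}
$$
In particular, $\mathbb ED_k^2\le1/k$. These bounds also apply to $\hat F_n$, $\hat V$ and $\hat H$, by moving the uncounted points to $+\infty$.

For scores in $[0,1]$, we have $\hat H(1)\mathrm{TP}(\mathcal R)=\frac1m\sum_{j\in\mathcal R}(1-Z'_j)$. Since $0\le\mathrm{TP}\le1$,
$$
\Big|H(1)\,\mathrm{TP}(\mathcal R)-\frac1m\sum_{j\in\mathcal R}(1-Z'_j)\Big|\le\|\hat H-H\|.\tag{5}
$$

### A.1 Proof of Proposition 2.1

Here $\pi_0=2\alpha$, so $\mathbb P(K_n=0)=(1-2\alpha)^n$. On this event the BH level is $\alpha(n+1)=1$. Every label is accepted, and the conditional mean of the FLP is $2\alpha$.

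At size $N$, put $q_j=\hat p_j(K_N+1)/(N+1)$. The method selects the $k$ smallest $q_j$, where $k$ is the largest index with $q_{(k)}\le\alpha k/m$. By (4), $q_j=F(S'_j)+o_P(1)$ uniformly in $j$. Hence $q_{(i)}=F(i/m)+o_P(1)$ uniformly in $i$.

Since $\Psi<0$ on $(0,t^*)$ and $\Psi>0$ on $(t^*,1]$, we get $k/m\to t^*$ in probability. As $F$ is strictly increasing, the selection lies between two threshold sets with thresholds $t^*+o_P(1)$. So $\mathrm{FLP}(\mathcal R_N)\to F(t^*)/t^*=\alpha$ in probability. By bounded convergence, the FLR tends to $2\alpha\,\mathbb P(K_n=0)+\alpha\,\mathbb P(K_n>0)$. ∎

### A.2 Proof of Theorem 3.1

**Lemma A.1.** *The variable $W$, the function $K_L(\cdot)$ and the test set are mutually independent. Moreover, $\mathbb EW^2\le6/L$, and*
$$\hat F_L(s)\le\hat F_d(s)+v_d+W\qquad\text{for all }s\text{ and all }d\in\mathcal D.$$

*Proof.* The triples $(1-Z_i,S_i,\xi_i)$ are i.i.d. and almost surely distinct. Their rank vector is therefore uniform and independent of their sorted list. The variable $W$ depends only on the ranks, and $K_L(\cdot)$ only on the sorted list. This gives independence.

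The errors with score at most $s$ are exactly the points of rank at most $K_L(s)$. Taking $k=K_L(s)$ in the definition of $W$ gives the displayed inequality.

For the moment bound, realize the rank vector as the ranks of $L$ i.i.d. uniform variables. Let $D_d$ be the uniform empirical error of the first $d$ of them. The two fractions in the definition of $W$ are empirical distribution functions evaluated at the $k$-th order statistic. Thus $W\le D_L+\max_{d\in\mathcal D}(D_d-v_d)_+$. By (4),
$$\sum_{d\in\mathcal D}\mathbb E(D_d-v_d)_+^2\le\sum_{d\in\mathcal D}\frac d{L^2}\le\frac2L.$$
Minkowski's inequality gives $\mathbb EW^2\le(1+\sqrt2)^2/L\le 6/L$. ∎

**Lemma A.2.** *Fix a finite set $\mathcal T\subset\mathbb R$, a function $g:\mathcal T\to(0,\infty)$ and a number $a>0$. Let $T$ be the step-down threshold for $(K_L(u)+1)/(L+1)\le ag(u)$. For every $P$,*
$$\mathbb E\max_{s\in\mathcal T,\ s\le T}\frac{F(s)}{g(s)}\le a,$$
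*where an empty maximum is $0$.*

*Proof.* Let $\varphi=F/g$. Call $s\in\mathcal T$ a *record* if $\varphi(s)\ge\varphi(u)$ for all $u\in\mathcal T$ with $u\le s$. The set of records is deterministic. Let $T^\circ$ be the largest record that satisfies the condition, or $-\infty$ if there is none. All ratios at $-\infty$ are read as $0$.

If $T$ is finite, the maximum in the lemma is attained at a record $s\le T$. By the step-down property, $s$ satisfies the condition. So $s\le T^\circ$, and $\varphi(s)\le\varphi(T^\circ)$ because $T^\circ$ is a record. It remains to show that $\mathbb E\varphi(T^\circ)\le a$.

Draw an independent pair $(S_0,Z_0)\sim P$, and let $K^+(s)=K_L(s)+Z_0\mathbf 1\{S_0\le s\}$. Let $T^+$ be the largest record with $K^+(s)/(L+1)\le ag(s)$, or $-\infty$ if there is none. If $Z_0=1$ and $S_0\le T^\circ$, then $K^+=K_L+1$ on $[T^\circ,\infty)$, so $T^+=T^\circ$. Since $T^+$ is symmetric in the $L+1$ pairs,
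$$
\mathbb E\varphi(T^\circ)=\mathbb E\frac{Z_0\mathbf 1\{S_0\le T^\circ\}}{g(T^\circ)}
\le\mathbb E\frac{Z_0\mathbf 1\{S_0\le T^+\}}{g(T^+)}
=\mathbb E\frac{K^+(T^+)}{(L+1)g(T^+)}\le a.\qquad∎
$$

*Proof of Theorem 3.1.* We may assume $a_0>0$. If (2) holds at $u\in\mathcal T$, then Lemma A.1 and $\hat G(u)\ge\gamma$ give
$$
\frac{K_L(u)+1}{L+1}\le\hat F_L(u)+\frac1L\le a_0\hat G(u)+W\le a\hat G(u).
$$
So (3) holds at $u$. Hence $T_d\le T_L$ for all $d\in\mathcal D$, and the selections are nested.

Every nonempty selection therefore has a threshold $s\in\mathcal T$ with $s\le T_L$. Its FLP is
$$\frac{\hat V(s)}{\hat G(s)}\le\frac{F(s)}{\hat G(s)}+\frac{\|\hat V-F\|}\gamma.$$
Condition on the test set and on $W$. By Lemma A.1, this leaves the law of $K_L(\cdot)$ unchanged, so Lemma A.2 applies with $g=\hat G$. Together with (4), it gives
$$\mathbb E\sup_n\mathrm{FLP}(\mathcal R_n)\le\mathbb Ea+\varepsilon/\gamma=\alpha.\qquad∎$$

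### A.3 Proof of Theorem 3.2

Fix $P\in\mathcal P$. By (1), $\Psi(t^*)=0$ and $\Psi'(t^*)=\eta(t^*)-\alpha\ge\kappa$.

**Lemma A.3.** *Let $B:[0,1]\to\mathbb R$, and let $T$ be the step-down threshold for $B(u)\le0$. Let $\sigma$ be the smallest $u\in\mathcal T$ with $B(u)>0$, or $1$ if there is none. Put $\zeta=\|B-\Psi\|/\kappa+4\Delta$. Then*
$$|T_+-t^*|\le\zeta/\kappa\qquad\text{and}\qquad|\sigma-t^*|\le\zeta/\kappa.$$
*If $\zeta\le\kappa$, then also $B(\sigma)>0$ and $\sigma-T\le2\Delta$.*

*Proof.* The two bounds are trivial if $\zeta>\kappa$. So assume $\zeta\le\kappa$, and recall that $\kappa<\gamma/2$. Put $\delta=\|B-\Psi\|/\kappa$.

Every point of $\mathcal T$ is at least $\gamma-\Delta\ge\gamma/2$. Every test score that is at least $\gamma+\Delta$ belongs to $\mathcal T$. By (1), $B\le0$ on $[\gamma/2,t^*-\delta]$ and $B>0$ on $(t^*+\delta,1]$.

An interval in $[0,1]$ that contains no test score has length at most $2\Delta$. The intervals $[t^*-\delta-3\Delta,\,t^*-\delta]$ and $(t^*+\delta,\,t^*+\delta+3\Delta]$ lie in $[\gamma+\Delta,1]$, so each contains a point of $\mathcal T$. Hence $T$ and $\sigma$ are consecutive test scores within $\zeta$ of $t^*$, and $B(\sigma)>0$. ∎

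*Proof of Theorem 3.2.* If $a_0\le0$, then $\mu\le\sqrt{6/L}$ implies $1/L+\varepsilon\ge c$. The claim is then trivial, because $r_n\le1$ and $\rho_L(n)\ge1/L$. So assume $a_0>0$. By (4) and (5), if $\mathcal R_n$ contains $\{j:S'_j\le T\}$, then
$$
r_n(P)\le\kappa^{-1}\big(H(t^*)-\mathbb EH(T_+)\big)_++2\varepsilon/\kappa.\tag{6}
$$

**The case $n<L$.** Choose $d\in\mathcal D$ with $n/2<d\le n$. Let $B$ be the left side of (2) minus its right side. Then
$$\|B-\Psi\|\le\|\hat F_d-F\|+v_d+1/L+|a_0-\alpha|+\Delta.$$
By (4) and Lemma A.1, $\mathbb E\zeta\le C\big(\sqrt{\log(eL/n)/n}+\varepsilon\big)$. Since $H$ is $1$-Lipschitz and $r_n\le1$, Lemma A.3 and (6) give the claim.

**The case $n\ge L$.** Put $\omega=1/L+\varepsilon$. Let $B$ be the left side of (3) minus its right side, so that
$$\|B-\Psi\|\le\|\hat F_L-F\|+1/L+|a-\alpha|+\Delta.$$
Take $\sigma$ and $\zeta$ from Lemma A.3, and let $x=\sigma-t^*$. By (4) and Lemma A.1, both $\mathbb E(a-\alpha)^2$ and $\mathbb E\zeta^2$ are at most $C\omega$. Hence
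$$\mathbb Ex^2\le C\omega,\qquad\mathbb P(\zeta>\kappa)\le C\omega.\tag{7}$$
The main task is to show that $\mathbb Ex\ge-C\omega$.

Condition on the test set and on $W$. For $u<s$, given $K_L(\cdot)$ on $[0,u]$, the count $L-K_L(s)$ is binomial with parameters $L-K_L(u)$ and $(1-F(s))/(1-F(u))$. Therefore
$$M(s)=\frac{\hat F_L(s)-F(s)}{1-F(s)}$$
is a bounded mean-zero martingale on $[0,1]$. The time $\sigma$ is a stopping time with finitely many values, so $\mathbb EM(\sigma)=0$. Using (4), (7) and the Cauchy–Schwarz inequality,
$$
\mathbb E\big[(\hat F_L-F)(\sigma)\big]=\mathbb E\big[M(\sigma)\big(F(t^*)-F(\sigma)\big)\big]
\le\kappa^{-1}\mathbb E\big[\|\hat F_L-F\|\,|x|\big]\le C\omega.\tag{8}
$$
Since $\mathbb Ea=\alpha-\varepsilon/\gamma$, we also have
$$
\mathbb E[(a-\alpha)\sigma]=-t^*\varepsilon/\gamma+\mathbb E[(a-\alpha)x]\ge-C\omega.\tag{9}
$$

When $\zeta\le\kappa$, we have $B(\sigma)>0$, and so $\hat F_L(\sigma)+1/L>a\hat G(\sigma)$. Since $0<a\le1+1/\gamma$, it follows that in all cases
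$$
\Psi(\sigma)\ge-(\hat F_L-F)(\sigma)+(a-\alpha)\sigma-1/L-C\Delta-C\,\mathbf 1\{\zeta>\kappa\}.
$$
By (7)–(9), $\mathbb E\Psi(\sigma)\ge-C\omega$. The Lipschitz condition on $\eta$ gives
$$
\Psi(\sigma)\le(\eta(t^*)-\alpha)x+\frac{x^2}{2\kappa},\qquad
H(\sigma)-H(t^*)\ge(1-\eta(t^*))x-\frac{x^2}{2\kappa}.
$$
The first inequality yields $\mathbb Ex\ge-C\omega$. The second then yields $\mathbb EH(\sigma)\ge H(t^*)-C\omega$. Finally, Lemma A.3 gives $H((T_L)_+)\ge H(\sigma)-2\Delta-\mathbf 1\{\zeta>\kappa\}$. By (6), $r_n(P)\le C\omega$. ∎

### A.4 Proof of Theorem 3.4

Fix a stopping-valid procedure. Under $P_\theta$, write
$$
t_n=\frac{|\mathcal R_n|}m,\qquad X_n=\frac{\theta t_n}2-\alpha\in[-\alpha,\alpha],\qquad e_n(\theta)=r_n(P_\theta)+2\varepsilon\le\bar r_n .
$$
Up to sampling error, $\alpha+X_n$ is the smallest error proportion available to a selection of this size. Put $b=1-2\alpha\ge3/5$.

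**Lemma A.4.** *For every size rule $\tau$ and every $n$,*
$$\mathbb E_\theta X_\tau\le\varepsilon\qquad\text{and}\qquad\mathbb E_\theta X_n^2+b\,(\varepsilon-\mathbb E_\theta X_n)\le e_n(\theta).$$

*Proof.* The $i$-th smallest test score is at least $i/m-\Delta$. So any $k\ge1$ test scores have average at least $k/(2m)-\Delta$. Given the test scores, the calibration stream and the auxiliary randomness, $Z'_j$ is Bernoulli with mean $\theta S'_j$. Hence
$$\alpha\ge\mathbb E_\theta\mathrm{FLP}(\mathcal R_\tau)\ge\mathbb E_\theta[\theta t_\tau/2]-\varepsilon,$$
which is the first claim.

The same bound on the scores, together with (5), gives
$$H(1)\,\mathbb E_\theta\mathrm{TP}(\mathcal R_n)\le\mathbb E_\theta\big[t_n(1-\theta t_n/2)\big]+2\varepsilon.$$
Direct substitution shows that
$$t_n(1-\theta t_n/2)=H(t^*)+\frac2\theta\,(bX_n-X_n^2).$$
Therefore $\mathbb E_\theta[X_n^2-bX_n]\le\frac\theta2H(1)r_n(P_\theta)+\theta\varepsilon\le r_n(P_\theta)+\varepsilon$. Adding $b\varepsilon$ proves the second claim. ∎

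The next lemma is the only place where optional stopping is used. It bounds the overshoot at size $n$ by the loss at any later size.

**Lemma A.5.** *For all $n\le N$ and $h>0$,*
$$
\mathbb P_\theta(X_n\ge h)\le\frac{4e_N(\theta)}{h^2}\qquad\text{and}\qquad
\mathbb E_\theta(-X_n)_+\le2\sqrt{e_N(\theta)}+2e_n(\theta).
$$

*Proof.* For $x\ge0$, let $A=\{X_n\ge x\}$, and suppose that $p=\mathbb P_\theta(A)>0$. Put $g=\mathbb E_\theta[X_n\mathbf 1_A]\ge0$ and $y=\mathbb E_\theta[X_N\mathbf 1_A]$.

Stopping at $n$ on $A$, and at $N$ otherwise, is a size rule. So is always stopping at $N$. Lemma A.4 gives
$$g+\mathbb E_\theta X_N-y\le\varepsilon\qquad\text{and}\qquad\mathbb E_\theta X_N\le\varepsilon.$$
Thus $\varepsilon-\mathbb E_\theta X_N\ge(g-y)_+$. Also, $\mathbb E_\theta X_N^2\ge y^2/p$ by the Cauchy–Schwarz inequality. The second part of Lemma A.4 now yields
$$e_N(\theta)\ge\frac{y^2}p+b\,(g-y)_+\ge\frac{g^2}{4p}.$$
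For the last step, use the first term if $y\ge g/2$. Otherwise the second term is at least $bg/2$, which suffices because $g/p\le\alpha\le2b$.

Hence $g^2\le4p\,e_N(\theta)$, and this also holds when $p=0$. Taking $x=h$ and using $g\ge hp$ gives the first claim. Taking $x=0$ gives $\mathbb E_\theta(X_n)_+\le2\sqrt{e_N(\theta)}$. The second claim follows because $(-X_n)_+=(X_n)_+-X_n$ and $-\mathbb E_\theta X_n\le e_n(\theta)/b$. ∎

**Lemma A.6.** *For $\theta_0,\theta_1\in[3\alpha,4\alpha]$ and any event $A$ determined by $\mathcal R_n$,*
$$\mathbb P_{\theta_1}(A)\ge\mathbb P_{\theta_0}(A)^2\exp\big(-n(\theta_1-\theta_0)^2/\alpha\big).$$

*Proof.* The test scores and the auxiliary randomness have the same law under both parameters. For one calibration pair,
$$
\chi^2(P_{\theta_0}\|P_{\theta_1})=\int_0^1\frac{(\theta_1-\theta_0)^2s^2}{\theta_1s(1-\theta_1s)}\,ds
\le\frac{(\theta_1-\theta_0)^2}{2\theta_1(1-\theta_1)}\le\frac{(\theta_1-\theta_0)^2}\alpha,
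$$
since $\theta_1\ge3\alpha$ and $1-\theta_1\ge1/5$. The Cauchy–Schwarz inequality gives $\mathbb P_{\theta_0}(A)^2\le\mathbb P_{\theta_1}(A)(1+\chi^2)^n$. ∎

*Proof of Theorem 3.4.* Let $h=\alpha/(40\sqrt n)$. If $\bar r_N\ge h^2$, the claim holds, so assume otherwise. Put $z=2h+2\bar r_n$ and $\theta_0=3\alpha$.

By Lemma A.5, $\mathbb E_{\theta_0}(-X_n)_+\le z$. By Markov's inequality, the event
$$A=\{\theta_0t_n/2\ge\alpha-2z\}$$
has $\mathbb P_{\theta_0}(A)\ge1/2$.

Define $\theta_1=\theta_0(\alpha+h)/(\alpha-2z)$. The hypothesis $\bar r_n\le\alpha/32$ gives $3h+8z=19h+16\bar r_n\le\alpha$. Hence $\theta_1\le4\alpha$ and $\alpha-2z\ge3\alpha/4$. It follows that
$$
0<\theta_1-\theta_0\le4(h+2z)=20h+16\bar r_n,\qquad
\frac{n(\theta_1-\theta_0)^2}\alpha\le\frac\alpha2+\frac{512\,n\bar r_n^{\,2}}\alpha.
$$
Under $P_{\theta_1}$, the event $A$ is exactly $\{X_n\ge h\}$. Lemmas A.5 and A.6 give
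$$
\bar r_N\ge\frac{h^2}4\,\mathbb P_{\theta_1}(A)\ge\frac{\alpha^2e^{-\alpha/2}}{25600\,n}\exp\Big(-\frac{512\,n\bar r_n^{\,2}}\alpha\Big).
$$
Since $25600\,e^{1/10}<30000$, the theorem follows. ∎

### A.5 Proofs of Corollary 3.6 and Theorem 3.7

*Proof of Corollary 3.6.* Suppose the loss tends to zero at two parameters $\theta_0<\theta_1$. Choose $t$ with $2\alpha/\theta_1<t<2\alpha/\theta_0$, and put $h=\theta_1t/2-\alpha>0$.

By Lemma A.4, $\mathbb E_{\theta_0}X_n^2\le e_n(\theta_0)\to0$. So there is a fixed $n$ such that $\mathbb P_{\theta_0}(t_n\ge t)\ge1/2$ for all large $m$. For these $m$ and all $N\ge n$, Lemmas A.5 and A.6 give
$$e_N(\theta_1)\ge\frac{h^2}{16}\exp\big(-n(\theta_1-\theta_0)^2/\alpha\big).$$
The right side depends on neither $N$ nor $m$. This contradicts $e_N(\theta_1)\to0$. ∎

*Proof of Theorem 3.7.* Part 2 is Theorems 3.1 and 3.2. For part 1, it suffices to prove $\bar r_n\ge c\rho_L(n)$, because $\bar r_n\ge2\varepsilon$. Write Theorem 3.4 as follows: for $n\le N$,
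$$\bar r_n>c_0\qquad\text{or}\qquad\bar r_N\ge(c_1/n)\exp(-C_1n\bar r_n^{\,2}).\tag{10}$$
Take $n=N$, and consider separately the cases $\bar r_N>1/N$ and $\bar r_N\le1/N$. This shows that $\bar r_N\ge c_2/N$ for every $N$, where $c_2=\min\{1,c_0,c_1e^{-C_1}\}$.

Let $\underline r=\inf_N\bar r_N>0$, $c_3=\min\{c_2/2,\ c_1/(4e)\}$ and $L=\lceil c_3/\underline r\rceil$. For $n\ge L$, we have $\bar r_n\ge\underline r\ge c_3/L$.

For $n<L$, we have $n<c_3/\underline r$ and $L\le2c_3/\underline r$. Choose $N$ with $\bar r_N\le2\underline r$. Then $N\ge c_2/(2\underline r)>n$, so (10) applies. Either $\bar r_n>c_0$, or
$$C_1n\bar r_n^{\,2}\ge\log\frac{c_1}{2n\underline r}\ge\log\frac{c_1L}{4c_3n}\ge\log\frac{eL}n.$$
In both cases $\bar r_n\ge c\rho_L(n)$. ∎

### A.6 Proof of Proposition 3.9

Let $m_0$ be the number of test errors. Lemma A.2 of Huang et al. (2025) states that, for i.i.d. data and fixed $n$, Conformal Labeling satisfies
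$$\mathbb E[\mathrm{FLP}(\mathcal R_n)\mid K_n,m_0]\le\alpha\,\frac{n+1}{K_n+1}\,\frac{m_0}m.$$
The conditional law of $\mathrm{FLP}(\mathcal R_n)$ given $Z_1,\dots,Z_n$ depends only on $K_n$. So, with $Y_n=\pi_0(n+1)/(K_n+1)$,
$$\mathbb E[\mathrm{FLP}(\mathcal R_n)\mid Z_1,\dots,Z_n]\le\alpha Y_n.$$
Summing over the events $\{\tau=n\}$ bounds the FLR by $\alpha\,\mathbb EY_\tau$. It remains to show that $\mathbb EY_\tau\le1$. This is immediate if $\pi_0\in\{0,1\}$, so assume $0<\pi_0<1$.

The binomial identity used by Huang et al. gives $\mathbb EY_n=1-(1-\pi_0)^{n+1}$. A direct calculation gives
$$
\mathbb E[Y_{n+1}-Y_n\mid Z_1,\dots,Z_n]=f_n(K_n),\qquad
f_n(k)=\pi_0\,\frac{k+2-\pi_0(n+2)}{(k+1)(k+2)}.
$$
Thus $\mathbb Ef_n(K_n)\ge0$. There is also a $k^*\in\{0,\dots,n\}$ such that $f_n(k)<0$ for $k<k^*$ and $f_n(k)\ge0$ for $k\ge k^*$.

Let $w(k)=\mathbb P(\tau\le n\mid K_n=k)$. Given $K_n=k$, the errors occupy a uniformly random $k$-subset of the positions. Adding one uniformly chosen new position produces a uniform $(k+1)$-subset, so $w$ is nondecreasing. Hence $f_n(k)\,(w(k)-w(k^*))\ge0$ for all $k$, and
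$$\mathbb E\big[f_n(K_n)\mathbf 1\{\tau\le n\}\big]\ge w(k^*)\,\mathbb Ef_n(K_n)\ge0.$$
Summing over $1\le n<N$ gives $\mathbb EY_{\tau\wedge N}\le\mathbb EY_N\le1$. Fatou's lemma completes the proof. ∎
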